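# Finding One-Variable Patterns by Merging Two Strings

Claude

*Autonomous unpublished manuscript*

Fix a finite alphabet with at least two letters. A *one-variable pattern* is a string of letters and one or more occurrences of a variable. Its *language* is obtained by replacing the variable, uniformly, by non-null strings of letters. Angluin proved that, given a finite nonempty set of non-null strings, one can find in polynomial time a one-variable pattern whose language is minimal among the one-variable pattern languages containing the set. A short, self-contained proof is given. It simplifies the later proof of Erlebach, Rossmanith, Stadtherr, Steger, and Zeugmann by using one identity about pairs of strings both to find the pattern and to prove minimality. For input of total length $n$, the algorithm takes time $O(n^3)$ on a random-access machine. With a standard data structure it takes time $O(n^{1+\varepsilon})$ for every fixed $\varepsilon>0$.

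## 1. INTRODUCTION

The strings $1000$ and $111011$ both have the form $1x0x$, with $x=0$ in the first and $x=11$ in the second. To recover this pattern it is enough to know the two lengths 1 and 2. Read the strings side by side, copying each letter on which they agree. At each disagreement, write $x$ and skip one letter of the first string and two of the second. We call this *merging* the strings.

We use merging to prove the main theorem of Angluin [1, Theorem 6.5]: a pattern that is descriptive of a given sample, within the one-variable patterns, can be found in polynomial time. Her proof represents all the one-variable patterns common to the sample by intersections of finite automata. It gives time $O(n^4\log n)$.

The simplest earlier proof known to us, and the closest to ours, is that of Erlebach, Rossmanith, Stadtherr, Steger, and Zeugmann [2], which gives time $O(n^2\log n)$. Two ideas used below are theirs. One is that a longest common pattern need not be found. The other is that the pattern can be read off deterministically when two of the substituted strings begin with different letters. Their proof first disposes of samples in which one string is a prefix of all the others. For the remaining samples it enumerates the possible numbers of variables and constants, derives a substitution length for each string, and scans all the strings together. To show that the result is descriptive, it relies on Angluin's characterization of containment between one-variable pattern languages [1, Lemma 3.9].

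The present proof needs fewer parts.

- No characterization of containment is used. The identity that finds the pattern also proves it descriptive, when applied to the strings obtained by substituting 0 and 1. (These test strings come from [1, Section 3].)
- One algorithm and one correctness argument cover all samples, including singletons and those with a string that is a prefix of the others.
- Each candidate comes from two strings and two unconstrained skip lengths. There are no feasibility conditions, and the candidates are counted by inspection.

Section 2 fixes notation, Section 3 proves the identity, and Section 4 proves the theorem. These sections use no outside result. Section 5, which is not needed for the theorem, reduces the running time to $O(n^{1+\varepsilon})$. Section 6 contains remarks on longest patterns.

## 2. DEFINITIONS

Let $\Sigma$ be a fixed finite alphabet of *letters*, including two distinct letters 0 and 1. As usual, $\Sigma^*$ and $\Sigma^+$ are the sets of all strings and all non-null strings over $\Sigma$, and $|u|$ is the length of $u$. A *sample* is a finite nonempty set $S\subseteq\Sigma^+$. We write $n$ for the total length of its strings.

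Let $x\notin\Sigma$. In this paper a *pattern* is a string over $\Sigma\cup\{x\}$ in which $x$ occurs, and $P_1$ is the set of patterns. (The name of the variable has no effect on the language.) For strings $q$ and $t$, let $q(t)$ be the result of replacing every $x$ in $q$ by $t$. The *language* of a pattern $p$ is
$$L(p)=\{p(t):t\in\Sigma^+\}.$$
We say that $p$ *generates* $S$ if $S\subseteq L(p)$. It is *descriptive of $S$ within $P_1$* if, in addition, no $q\in P_1$ satisfies $S\subseteq L(q)\subsetneq L(p)$.

As in [1], running times refer to a unit-cost random-access machine with words of $O(\log n)$ bits.

## 3. MERGING TWO STRINGS

For $u,v\in\Sigma^*$ and positive integers $i,j$, the *merge* $M_{i,j}(u,v)$ is the string written by repeating the following step until $u$ or $v$ is null.

> If $u$ and $v$ begin with the same letter, write that letter and delete it from both. Otherwise write $x$, and delete the first $i$ letters of $u$ and the first $j$ letters of $v$ (or as many as remain).

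**LEMMA 3.1.** *If $s,t\in\Sigma^+$ begin with different letters, then for every string $q$ over $\Sigma\cup\{x\}$,*
$$M_{|s|,|t|}\bigl(q(s),q(t)\bigr)=q.$$

*Proof.* Use induction on $|q|$, the null case being clear. If $q=cq'$ with $c\in\Sigma$, the first step writes $c$ and deletes it from both strings. If $q=xq'$, the strings begin with different letters, so the first step writes $x$ and deletes $s$ and $t$. In both cases $q'(s)$ and $q'(t)$ remain. ∎

## 4. FINDING A DESCRIPTIVE PATTERN

Given a sample $S$, let $w$ be the longest string, possibly null, that is a *proper* prefix of every string in $S$. Call a pattern *admissible* if it begins with $w$ and generates $S$. For instance, $wx$ is admissible.

The algorithm is as follows. *List as candidates $wx$ and all merges $M_{i,j}(u,v)$ with $u,v\in S$, $1\le i\le|u|$, and $1\le j\le|v|$. Output a longest candidate that is an admissible pattern.*

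**LEMMA 4.1.** *Every admissible pattern is a candidate.*

*Proof.* Let $q\ne wx$ be admissible. Then $q$, and hence every string in $S$, has length at least $|w|+2$. By the maximality of $w$, two strings $u=q(s)$ and $v=q(t)$ of $S$ differ in position $|w|+1$. So the symbol following $w$ in $q$ is $x$, and $s$ and $t$ begin with different letters. By Lemma 3.1, $q=M_{|s|,|t|}(u,v)$. ∎

**LEMMA 4.2.** *A longest admissible pattern $p$ is descriptive of $S$ within $P_1$.*

*Proof.* Let $q\in P_1$ satisfy $S\subseteq L(q)\subseteq L(p)$. Then $q(0)=p(s)$ and $q(1)=p(t)$ for some $s,t\in\Sigma^+$. These two strings both begin with $w$, and they differ wherever $q$ has an $x$, so $q$ begins with $w$. Thus $q$ is admissible, and
$$|p(s)|=|p(t)|=|q|\le|p|.$$
Hence $s$ and $t$ are single letters, and they are distinct because $q(0)\ne q(1)$. Applying Lemma 3.1 twice,
$$q=M_{1,1}\bigl(q(0),q(1)\bigr)=M_{1,1}\bigl(p(s),p(t)\bigr)=p. \qquad ∎$$

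**THEOREM 4.3.** *Given any sample $S$, a pattern descriptive of $S$ within $P_1$ can be found in time $O(n^3)$ and space $O(n)$.*

*Proof.* The algorithm is correct by Lemmas 4.1 and 4.2. There are at most $1+\sum_{u,v\in S}|u||v|=1+n^2$ candidates, and each is written in time $O(n)$.

Each is also tested in time $O(n)$. Indeed, if a pattern $q$ has $k$ occurrences of $x$ and $z=q(t)$, then $t$ has length $1+(|z|-|q|)/k$ and starts in $z$ at the position of the first $x$ of $q$. So for each $z\in S$ there is at most one $t$ to try, at cost $O(|z|)$. Only the current candidate and the best one so far need be stored. ∎

### An Example

Let $S=\{1000,\ 111011,\ 101001\}$, so that $w=1$. Three merges of the first two strings are shown below.

| $(i,j)$ | $M_{i,j}(1000,111011)$ | generates $S$? |
|---|---|---|
| $(1,1)$ | $1xx0$ | no |
| $(1,2)$ | $1x0x$ | yes |
| $(3,5)$ | $1x$ | yes |

The only admissible patterns are $1x$ and $1x0x$, and the algorithm outputs $1x0x$.

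## 5. A FASTER IMPLEMENTATION

The same method runs in almost linear time if it uses only one pair $u,v$ and copies whole blocks of letters at once. We need two standard facts.

(a) A string of length $n$ over a fixed alphabet can be preprocessed in time and space $O(n)$ so that the length of the longest common prefix of any two of its suffixes can be found in constant time [3, Section 9.1].

(b) For every $\delta>0$, the number $d(N)$ of divisors of $N$ is $O(N^\delta)$ [4, Theorem 315].

Queries as in (a) are a familiar tool for matching a given one-variable pattern; see [5].

**THEOREM 5.1.** *For every fixed $\varepsilon>0$, a pattern descriptive of a given sample $S$ within $P_1$ can be found in time $O(n^{1+\varepsilon})$ and space $O(n)$.*

*Proof.* By Lemma 4.2 it suffices to find a longest admissible pattern. Let $u$ be a shortest string in $S$, so that $|S|\,|u|\le n$. If $|u|=|w|+1$, output $wx$. Otherwise, by the maximality of $w$, some $v\in S$ differs from $u$ in position $|w|+1$. Fix such a $v$, and put $D=|v|-|u|\ge0$.

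As in Lemma 4.1, every admissible $q$ equals $M_{i,j}(u,v)$, where $i$ and $j$ are the lengths of the strings substituted in $q$ to obtain $u$ and $v$. If $q$ has $k$ occurrences of $x$, then $D=k(j-i)$. So for each $i\le|u|$ we need only try $j=i$ if $D=0$, and $j=i+D/k$ for the divisors $k$ of $D$ if $D>0$. These divisors are found once, by trial division. There are at most $\Delta=\max_{1\le N\le n}d(N)$ values of $j$ for each $i$.

Apply (a) to the concatenation of the strings of $S$. The merge $M_{i,j}(u,v)$ writes $x$ at most $\lceil|u|/i\rceil$ times. Each maximal block of letters that it copies is the longest common prefix of the remaining parts of $u$ and $v$. This block is found by one query, with the answer truncated at the ends of $u$ and $v$. Thus in time $O(|u|/i)$ we obtain the candidate in the form
$$q=u_0\,x\,u_1\cdots x\,u_h,\qquad 1\le h\le\lceil|u|/i\rceil,$$
where $u_0=w$ and each block is given by its position and length in $u$.

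For $z\in S$, the only possible $t$ with $z=q(t)$ is located in $z$ by arithmetic, as in Theorem 4.3. The equation is then checked by $2h+1$ comparisons of substrings, each requiring one query. One candidate therefore costs $O(|S|\,|u|/i)=O(n/i)$. The total time is
$$O\Bigl(\Delta\sum_{i=1}^{|u|}\frac ni\Bigr)=O(\Delta\,n\log n),$$
which is $O(n^{1+\varepsilon})$ by (b). Apart from the data structure and the list of divisors, only two candidates are stored at a time. ∎

## 6. REMARKS

Theorem 4.3 is the full statement of [1, Theorem 6.5], and its bounds are within the time and space bounds of [1, Lemma 6.4]. Angluin's particular algorithm has a further property, not asserted in that theorem: its output is longest among *all* one-variable patterns generating $S$. Our algorithm, like that of [2], does not guarantee this. For $S=\{01010,\ 00100100\}$ it outputs the descriptive pattern $0x0$, although $x1x1x$ also generates $S$.

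This can happen only if some pattern generating $S$ is as long as a shortest string of $S$. To see this, let $q$ be a longest pattern generating $S$, and suppose it is shorter than every string of $S$. Then all the substituted strings have length at least two. They cannot all begin with the same letter $c$, since $q(cx)$ would then be a longer pattern generating $S$. By Lemma 3.1, $q$ is therefore a merge of two strings of $S$. So it begins with $w$ and is admissible, and the output has length $|q|$.

It would be interesting to know whether the remaining case can be decided by merging as well, and whether the time in Theorem 5.1 can be made linear.
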